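\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Pd}{\mathrm{P}}
\newcommand{\ent}{\mathrm{S}}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

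\begin{document}
\title{Stability of the Koashi-Imoto decomposition up to ancillas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{blind} compression, Alice receives unlabeled specimens from a known ensemble of quantum states and must enable Bob to reproduce them. When the error vanishes, the optimal rate is read off from the Koashi-Imoto decomposition of the ensemble. Arbitrarily small perturbations can destroy this decomposition, and at a fixed error per copy the optimal rate can be far below the Koashi-Imoto value.

In this paper, we show that the decomposition is stable, uniformly over all finite dimensions, if independent ancillas may be attached. Suppose a channel on one half of a bipartite state loses at most a small amount $\kappa$ of mutual information. Then its input and output, each tensored with an ancilla, are related by a local unitary up to purified distance $O(\sqrt{\ln\ln(1/\kappa)}/\ln(1/\kappa))$. For small per-copy error $\eps$ and ensembles of at most $\exp(\eps^{-1/10})$ states, we bound the entanglement-assisted classical communication rate from below and from above by a smoothed Koashi-Imoto entropy. The prefactors are $1/(1+\eps^{1/3})$ and $2$, and the two smoothing radii depend only on $\eps$. An explicit family of two-state ensembles shows that the logarithm is necessary: the distance cannot be made $o(1/\ln(1/\kappa))$, and the radius in the lower bound cannot be made $o(1/\ln(1/\eps))$.
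\end{abstract}

\section{Introduction}

\subsection{Blind compression at non-vanishing error}

Many optimal rates in information theory come with a structural explanation. For a family of probability distributions, the data that must be kept is the minimal sufficient statistic, and the rest is noise that can be regenerated. Such an explanation is most useful when it survives small errors. This paper asks whether its quantum counterpart does.

We describe an ensemble $\{p(x),\rho^x_C\}$ by the state
\[
\rho_{XC}=\sum_x p(x)\,\ket{x}\bra{x}_X\otimes\rho^x_C .
\]
A Referee prepares $n$ copies, keeps $X_1\cdots X_n$ and hands $C_1\cdots C_n$ to Alice. She sends one message to Bob, who outputs $C_1'\cdots C_n'$. We distinguish the following scenarios.
\begin{itemize}
\item The error is \emph{global} if the whole output is compared with $\rho_{XC}^{\otimes n}$. It is \emph{local} if each pair $X_iC_i'$ is compared with $\rho_{XC}$. We study local error $\eps$ in trace distance.
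\item In the \emph{unassisted} scenario, the message is quantum and nothing is shared in advance. We write $Q(\eps)$ for the optimal rate.
\item In the \emph{entanglement-assisted} scenario, entanglement is free and the message is classical. We write $R(\eps)$ for the optimal rate. Teleportation gives $R(\eps)\le 2Q(\eps)$.
\end{itemize}

Koashi and Imoto \cite{KI1,KI2,KI3} solved the problem for vanishing error; see also \cite{KW}. Consider the decompositions of the support of $\rho_C$ into a direct sum of tensor products in which
\begin{equation}\label{eq:KI}
\rho^x_C=\bigoplus_k a^x_k\otimes\tau_k \quad\text{for all }x,
\end{equation}
where $a_k^x\ge0$ and the states $\tau_k$ do not depend on $x$. Alice can discard $\tau_k$, since Bob can prepare it again. Let $K(\rho)$ be the least entropy of $\bigoplus_k\sum_xp(x)a^x_k$ over such decompositions. We call it the \emph{Koashi-Imoto entropy}. As $\eps\to0$ for a fixed ensemble, $Q(\eps)$ tends to $K(\rho)$. The limit of $R(\eps)$ lies between $K(\rho)$ and $2K(\rho)$, and both extremes occur.

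Anshu, Leung and Touchette \cite{ALT} showed that this convergence is not uniform in the dimension $d=|C|$. Two commuting states may have $K(\rho)$ close to $\ln d$, yet they can always be compressed at rate $O(\ln\ln(d/\eps)+\ln(1/\eps))$. The same authors found a particular pair that remains incompressible at error of order $1/(d^4\ln d)$, and asked for the general trade-off between rate and error. In their appendix they consider deriving a lower bound from the decomposition of a \emph{nearby} ensemble. They note that the direct attempt fails, because approximate fixed points of a protocol can be far from its fixed points.

There has been progress on several fronts since then. For global error, Kuroiwa \cite{Kuroiwa} proved an exponential strong converse. For local error, Baghali Khanian, Kuroiwa and Leung \cite{KKL} expressed the rates as optimizations over channels, regularized in the unassisted case. Sources that are incompressible at a dimension-independent error were constructed in \cite{WCDHW,SZ}. Closest to our question, Kuroiwa and Leung \cite{KL} obtained large savings by running the Koashi-Imoto protocol of a nearby ensemble. This yields upper bounds. To our knowledge, no dimension-independent converse to their method was known.

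A similar gap exists in the theory of sufficiency. A channel that loses no mutual information can be reversed \cite{Petz}, and it comes with a decomposition of the form (\ref{eq:KI}) \cite{HJPW}. Reversibility is robust in every dimension \cite{FR,JRSWW}. On the structural side, approximate Markov chains can be far from exact ones \cite{CSW}, and the general stability bound of \cite{SBD} depends on the dimension.

Is every saving at small error explained by the exact structure of some nearby ensemble? We show that it is, up to a factor of about two in the rate, provided that the number of states is not too large and Alice may first attach an ancilla.

\subsection{Main results, techniques and consequences}

All registers are finite dimensional, logarithms are natural, and $\Pd$ denotes purified distance. For $0<\kappa\le e^{-3}$, put
\[
\mu(\kappa):=\frac{\sqrt{\ln\ln(1/\kappa)}}{\ln(1/\kappa)} .
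\]
Our first result allows a quantum reference $Y$ and places no restriction on any dimension.

\begin{theorem}\label{thm:structure}
Let $\rho_{YC}$ be a state and $\cE:C\to B$ a channel such that
\[
\mi(Y:C)_\rho-\mi(Y:B)_{\cE(\rho)}\le\kappa,\qquad 0<\kappa\le e^{-3}.
\]
There are states $\omega_A$, $\omega'_{A'}$ and a unitary $U:CA\to BA'$, depending only on $\rho_C$, $\cE$ and $\kappa$, with
\[
\Pd\big(U(\rho_{YC}\otimes\omega_A)U^\dagger,\ \cE(\rho)_{YB}\otimes\omega'_{A'}\big)\le35\,\mu(\kappa).
\]
\end{theorem}

Thus $\rho\otimes\omega$ is close to the state $U^\dagger(\cE(\rho)\otimes\omega')U$. This state splits \emph{exactly} into the compressed data and a redundant factor. We do not claim that $U$ is close to a dilation of $\cE$, so there is no conflict with \cite{CSW}.

An independent ancilla changes neither $K(\rho)$ nor any compression rate. This suggests the \emph{smoothed Koashi-Imoto entropy}
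\begin{equation}\label{eq:smooth}
K^\delta(\rho):=\inf\big\{K(\tilde\rho)\ :\ \Pd(\tilde\rho_{XCA},\,\rho_{XC}\otimes\omega_A)\le\delta\big\}.
\end{equation}
The infimum runs over registers $A$, states $\omega_A$, and ensembles $\tilde\rho$ on $CA$ with the same probabilities $p(x)$.

\begin{theorem}\label{thm:rate}
There is an absolute constant $\eps_0>0$ such that, for $0<\eps\le\eps_0$ and every ensemble with $\ln|X|\le\eps^{-1/10}$,
\begin{equation}\label{eq:main}
\frac{K^{350\mu(\eps)}(\rho)}{1+\eps^{1/3}}\ \le\ R(\eps)\ \le\ 2Q(\eps)\ \le\ 2K^{\eps^2/8}(\rho),
\end{equation}
and
\begin{equation}\label{eq:noent}
Q(\eps^{1/4})\le(1+\eps^{1/3})\,R(\eps).
\end{equation}
If the states $\rho^x_C$ commute, then also $R(\eps)\le K^{\eps^2/8}(\rho)$.
\end{theorem}

These bounds contain neither $|C|$ nor an additive correction. Inequality (\ref{eq:noent}) says that one qubit without entanglement can do the work of one bit with unlimited entanglement, up to the stated factor and a polynomial change of the error.

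The logarithm in $\mu$ is not an artifact of the proofs.

\begin{theorem}\label{thm:example}
For every $N$, there is an ensemble of two equiprobable states on $N$ qubits with
\[
Q(\eps)\le\tfrac12\ln\tfrac1\eps+1\quad(0<\eps<1),
\qquad
K^\delta(\rho)\ge\frac{2\cdot10^{-5}}{\delta}\quad\big(\tfrac1N\le\delta\le10^{-4}\big).
\]
Consequently, $\mu(\kappa)$ cannot be replaced in Theorem \ref{thm:structure} or \ref{thm:rate} by a function that is $o(1/\ln(1/\kappa))$.
\end{theorem}

Hence $\mu$ is optimal up to the factor $\sqrt{\ln\ln(1/\kappa)}$. The example also shows that the lower bound in (\ref{eq:main}) cannot hold with a radius polynomial in $\eps$.

The proofs have three ingredients.
\begin{itemize}
\item For Theorem \ref{thm:structure}, we regard $-\ln\rho_C$ as a Hamiltonian. A channel with loss $\kappa$ respects its dynamics, on the given state, for a time of order $\ln(1/\kappa)$. We can therefore measure the energy exchanged by the channel to the corresponding precision and pass it to a heat bath, modeled as in \cite{HO}. The result is a doubly stochastic map.

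The classical argument in \cite{ALT} continues from such a map with the Birkhoff-von Neumann theorem. Its quantum analogue is false, even with a maximally mixed ancilla \cite{HM}. We show that it does hold for a fixed mixture of odd alternating powers of the map and its adjoint, and this suffices.

\item For Theorem \ref{thm:rate}, a protocol gives a single-copy channel with small \emph{mutual information}, whereas we need a memory with small \emph{entropy}. We replace the channel by the minimizer of a free energy. The square root of its Choi state is itself a completely positive map. Complex interpolation then bounds its reflected entropy \cite{DF} by the free energy.

\item For Theorem \ref{thm:example}, we use free fermions. A Krylov space of $O(\ln(1/\eps))$ modes suffices for compression. An exact decomposition at distance $\delta$, however, must also accommodate the time evolution of the ensemble up to time of order $1/\delta$.
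\end{itemize}

Several ideas come from earlier work. The lower bound in (\ref{eq:main}) is an information theoretic analogue of Connes' theorem that injective factors are hyperfinite \cite{Connes}. In his work on injective factors \cite{H85,H87}, Haagerup turned doubly stochastic approximate intertwiners into unitaries by means of random combinations of Kraus operators, and he localized Kraus operators in modular frequency. Section \ref{sec:structure} adapts both ideas. The new points are the hypothesis on mutual information, the arbitrary reference system, and the nearly optimal modulus. Lemma \ref{lem:poisson}(a) uses the interpolation method of \cite{JRSWW}; Poisson representations of the loss were obtained by Yang \cite{Yang}. Section \ref{sec:remove} was motivated by the use of heat kernel traces to find small non-expanding sets in graphs \cite{ABS}.

\subsection{Conclusion}

For a bounded number of states and small local error, the smoothed Koashi-Imoto entropy controls blind compression in every finite dimension. In particular, consider any family of ensembles with bounded $|X|$. Its rates are bounded at each positive error if and only if its entropies $K^\delta$ are bounded at each positive radius.

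Several questions remain open. We do not bound the size of the ancilla, and we do not know whether it can be omitted from (\ref{eq:smooth}). We have not determined how much of the restriction on $|X|$ is needed, or whether the factor $\sqrt{\ln\ln(1/\kappa)}$ can be removed. The constants are not optimized, and the bounds are informative only for very small errors. Finally, one may try to close the factor of two in (\ref{eq:main}) by counting the quantum part of the decomposition twice, as in the formula for vanishing error.

\section{Notation and information theoretic tools}

\subsection{Basic notions}

Identity operators and identity maps on other registers are omitted. Operators carry the inner product $\ip{Z}{Z'}=\Tr Z^\dagger Z'$ and the Schatten norms $\|\cdot\|_p$. The adjoint of a map refers to this inner product. Note that the $2\to2$ norm of a map does not change when an identity map is tensored to it. A channel is \emph{doubly stochastic} if it is unital.

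Let $\cE$ be a channel, $\sigma$ a state and $\sigma'=\cE(\sigma)$. On the supports of $\sigma$ and $\sigma'$, define
\[
\cE_\sigma(Z):=\sigma'^{-1/4}\cE(\sigma^{1/4}Z\sigma^{1/4})\sigma'^{-1/4},
\qquad
\cR(Z):=\sigma^{1/2}\cE^\dagger(\sigma'^{-1/2}Z\sigma'^{-1/2})\sigma^{1/2}.
\]
The Petz map $\cR$ is a channel with $\cR(\sigma')=\sigma$, and
\begin{equation}\label{eq:petz}
(\cR\circ\cE)_\sigma=\cE_\sigma^\dagger\cE_\sigma,\qquad \|\cE_\sigma\|_{2\to2}\le1 .
\end{equation}
The inequality holds because $\cE_\sigma^\dagger\cE_\sigma$ is a self-adjoint, completely positive map that fixes the positive definite operator $\sigma^{1/2}$, so its powers are bounded.

\subsection{List of quantities}

\begin{enumerate}
\item {\bf Distances:} $\Delta(\rho,\tau)=\frac12\|\rho-\tau\|_1$, $\ \F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$ and $\Pd=\sqrt{1-\F^2}$.
\item {\bf Entropies:} $\ent$, $\mi$ and $\mathrm D$ are the von Neumann entropy, the mutual information and the relative entropy.
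\item {\bf Loss:} the loss of $\cE:C\to B$ on $\rho_{YC}$ is $\mi(Y:C)_\rho-\mi(Y:B)_{\cE(\rho)}$.
\item {\bf Codes:} a \emph{code} for $\rho_{XC}$ is a pair of single-copy channels $\cE:C\to B$ and $\cD:B\to C$. Its \emph{entropy} is $\ent(\cE(\rho_C))$ and its \emph{error} is $\Delta(\cD\circ\cE(\rho),\rho)$.
\end{enumerate}

\subsection{Facts used in the proofs}

We use data processing and Uhlmann's theorem freely.

\begin{fact}[Comparison of distances, see \cite{ANSV}]\label{f:dist}
For states $\rho,\tau$, we have $\Delta\le\Pd\le\sqrt{2(1-\F)}$ and $\F^2\le\Tr\sqrt\rho\sqrt\tau\le\F$. In particular, $\|\sqrt\rho-\sqrt\tau\|_2\le\sqrt2\,\Pd$.
\end{fact}

\begin{fact}[Alicki-Fannes-Winter inequality, \cite{WinterAFW}]\label{f:afw}
If a channel $\Lambda$ on $C$ satisfies $\Delta(\Lambda(\rho_{XC}),\rho_{XC})\le\eps\le1$, its loss is at most $2\eps\ln|X|+h(\eps)$, where $h(\eps)=(1+\eps)\ln(1+\eps)-\eps\ln\eps$. By data processing, the same bound holds for the encoder of a code with error at most $\eps$.
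\end{fact}

\begin{fact}[Schumacher compression, \cite{Schumacher}]\label{f:schum}
If a code has entropy $r$ and error less than $\eps$, then $Q(\eps)\le r$. (Encode each copy, and compress $B_1\cdots B_n$ with entanglement fidelity tending to one.)
\end{fact}

\begin{fact}[Poisson formula for a strip]\label{f:poisson}
If $\phi$ is entire and bounded on $0\le\re z\le\frac12$, then for $0<y<\frac12$,
\[
\phi(y)=\int_{\mathbb R}\left(\frac{\sin(2\pi y)\,\phi(it)}{\cosh2\pi t-\cos2\pi y}+\frac{\sin(2\pi y)\,\phi(\frac12+it)}{\cosh2\pi t+\cos2\pi y}\right)dt .
\]
\end{fact}

\begin{fact}[Matrix inequalities, see \cite{Bhatia}, Chapter IX]\label{f:matrix}
(a) If a $2\times2$ block matrix $(Z_{ij})$ is positive semi-definite, then $\|Z_{12}\|_p^2\le\|Z_{11}\|_p\|Z_{22}\|_p$.
(b) Every square matrix satisfies $\|e^Z\|_2^2\le\Tr\, e^{Z+Z^\dagger}$.
(c) For states $\rho,\tau$ and Hermitian $O$, the Golden-Thompson inequality gives $\mathrm D(\rho\|\tau)\ge\Tr\rho O-\ln\Tr\,\tau e^O$.
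\end{fact}

\begin{fact}[Matrix models of free semicircular elements, \cite{Voiculescu}]\label{f:free}
Let $l_1,\dots,l_m$ be the creation operators on the full Fock space over $\mathbb C^m$, with vacuum $\Omega$. Thus $l_i^\dagger l_j=\delta_{ij}$ and $l_j^\dagger\Omega=0$. There are Hermitian $N\times N$ matrices $s_1^{(N)},\dots,s_m^{(N)}$ such that, as $N\to\infty$, the normalized trace of each word in them tends to the vacuum expectation of the same word in the operators $l_j+l_j^\dagger$.
\end{fact}

\section{Structure of channels that lose little information}\label{sec:structure}

This section establishes Theorem \ref{thm:structure} in three steps.
\begin{itemize}
\item We convert the bound on the loss into closeness of two families of purifications.
\item We use these families to build a doubly stochastic map with nearly the same effect as $\cE$.
\item We replace the doubly stochastic map by a unitary.
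\end{itemize}
Write $\rho=\rho_{YC}$, $\rho'=\cE(\rho)$, $\sigma=\rho_C$ and $\sigma'=\cE(\sigma)$. We restrict $C$ and $B$ to the supports of $\sigma$ and $\sigma'$. The full registers are restored at the end of the proof of Lemma \ref{lem:bath}.

\subsection{Two families of purifications}

Let $V:C\to BE$ be an isometry dilating $\cE$, and put $V_t=\sigma'^{-it}V\sigma^{it}$. Then $\Tr_EV_t\sigma V_t^\dagger=\sigma'$. For a state $\tau$ on $YB$, define
\[
\alpha_t:=V_t\,\rho^{1/2},\qquad \beta^\tau_t:=\tau^{1/2}\sigma'^{-1/2}V_t\,\sigma^{1/2}.
\]
These operators from $YC$ to $YBE$ satisfy
\begin{equation}\label{eq:purif}
\Tr_E\,\alpha_t\alpha_t^\dagger=\sigma'^{-it}\cE(\sigma^{it}\rho\sigma^{-it})\sigma'^{it},
\qquad
\Tr_E\,\beta^\tau_t\beta_t^{\tau\dagger}=\tau .
\end{equation}
Viewed as unit vectors, they purify the two states in (\ref{eq:purif}). We write $\beta_t=\beta_t^{\rho'}$, and let $w(t)=2/\cosh2\pi t$, which is a probability density.

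\begin{lemma}\label{lem:poisson}
(a) If the loss of $\cE$ is at most $\kappa$, then $\int\|\alpha_t-\beta_t\|_2^2\,w(t)\,dt\le4\kappa/\pi$.

(b) For every state $\tau$, we have $\ip{\tau^{1/2}}{\cE_\sigma(\rho^{1/2})}=\int\re\ip{\beta_t^\tau}{\alpha_t}\,w(t)\,dt$.
\end{lemma}

\begin{proof}
(a) By mixing $\rho$ with $\one_Y/|Y|\otimes\sigma$ and taking a limit, we may assume that $\rho$ and $\rho'$ are positive definite. Consider
\[
\phi(z)=\Tr\big[\rho^{1-z}V^\dagger\rho'^{z}\sigma'^{-z}V\sigma^z\big],\qquad \xi_t=\rho'^{-it}V\rho^{1/2+it}.
\]
The function $\phi$ is entire and bounded on vertical strips. We have $\phi(0)=1$, and
\[
-\phi'(0)=\Tr\rho(\ln\rho-\ln\sigma)-\Tr\rho'(\ln\rho'-\ln\sigma')
\]
is the loss. Moreover, $\|\xi_t\|_2=1$, $\phi(it)=\ip{\xi_t}{\alpha_t}$ and $\phi(\frac12+it)=\ip{\xi_t}{\beta_t}$. So $1-\re\phi$ has boundary values $\frac12\|\xi_t-\alpha_t\|_2^2$ and $\frac12\|\xi_t-\beta_t\|_2^2$. Apply Fact \ref{f:poisson} to $1-\phi$, take real parts, divide by $y$ and let $y\to0$. This gives
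\[
\kappa\overset{(i)}{\ge}\frac\pi2\int\left(\frac{\|\xi_t-\alpha_t\|_2^2}{\sinh^2\pi t}+\frac{\|\xi_t-\beta_t\|_2^2}{\cosh^2\pi t}\right)dt
\overset{(ii)}{\ge}\frac\pi2\int\frac{\|\alpha_t-\beta_t\|_2^2}{\cosh2\pi t}\,dt .
\]
Step $(i)$ is Fatou's lemma. Step $(ii)$ combines the triangle and Cauchy-Schwarz inequalities with $\sinh^2\pi t+\cosh^2\pi t=\cosh2\pi t$.

(b) Let $\chi(z)=\Tr[\tau^{1/2}\sigma'^{-z}\cE(\sigma^z\rho^{1/2}\sigma^{1/2-z})\sigma'^{z-1/2}]$. Then $\chi(it)=\ip{\beta^\tau_t}{\alpha_t}$ and $\chi(\frac12+it)=\overline{\chi(it)}$. Apply Fact \ref{f:poisson} at $y=\frac14$.
\end{proof}

\subsection{Reduction to a doubly stochastic map}

For the rest of this section, assume the hypothesis of Theorem \ref{thm:structure} and put $L=\ln(1/\kappa)$. Every map and ancilla constructed below depends only on $\sigma$, $\cE$ and $\kappa$.

\begin{lemma}\label{lem:instrument}
There are completely positive maps $\cI_\nu:C\to B$, $\nu\in\mathbb R$, with
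\begin{equation}\label{eq:balance}
\int\cI_\nu^\dagger(\one)\,d\nu=\one,\qquad\int e^{-\nu}\cI_\nu(\one)\,d\nu=\one,
\end{equation}
\begin{equation}\label{eq:overlap}
\int e^{-\nu/2}\ip{\rho'^{1/2}}{\cI_\nu(\rho^{1/2})}\,d\nu\ge1-\frac{265}{L^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T=L/(4\pi)$. Let $g(t)=T^{-1/2}\cos(\pi t/2T)$ for $|t|\le T$, and $g(t)=0$ otherwise. Its Fourier transform $\hat g(u)=(2\pi)^{-1/2}\int g(t)e^{iut}dt$ is real and even. In $L^2(\mathbb R)$ we have $\|\hat g\|=1$ and $\|u\hat g\|=\|g'\|=\pi/2T$. Define $g_\pm$ by
\[
\hat g_\pm(u)=\hat g(u)\sqrt{1\pm\tanh(u/2)} .
\]
Since $\tanh$ is odd and $|\sqrt{1\pm\tanh(u/2)}-1|\le|u|/2$,
\begin{equation}\label{eq:windows}
\|g_\pm\|=1,\qquad\|g_\pm-g\|\le\frac{\pi}{4T},\qquad\hat g_-(u)=e^{-u/2}\hat g_+(u).
\end{equation}
Take spectral decompositions $\sigma=\sum_a a\,\Pi_a$ and $\sigma'=\sum_b b\,\Pi'_b$, and set
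\[
V^\pm(\nu)=\sum_{a,b}\hat g_\pm(\nu+\ln a-\ln b)\,\Pi'_bV\Pi_a,\qquad
\cI_\nu(Z)=\Tr_E\,V^+(\nu)ZV^+(\nu)^\dagger .
\]
Then $V^\pm$ is the Fourier transform of $g_\pm(t)V_t$. The last identity in (\ref{eq:windows}) gives
\[
e^{-\nu/2}V^+(\nu)=\sigma'^{-1/2}V^-(\nu)\sigma^{1/2}.
\]
By Plancherel's theorem, the two integrals in (\ref{eq:balance}) are
\[
\int|g_+(t)|^2V_t^\dagger V_t\,dt=\one,\qquad
\int|g_-(t)|^2\sigma'^{-1/2}\,\Tr_E(V_t\sigma V_t^\dagger)\,\sigma'^{-1/2}dt=\one .
\]
In the same way, the real number on the left of (\ref{eq:overlap}) equals
\[
\int\ip{e^{-\nu/2}\rho'^{1/2}V^+(\nu)}{V^+(\nu)\rho^{1/2}}\,d\nu=\int\ip{g_-(t)\beta_t}{g_+(t)\alpha_t}\,dt=1-\tfrac12\|g_+\alpha-g_-\beta\|^2,
\]
where the last norm is the $L^2$ norm in $t$. By (\ref{eq:windows}) and Lemma \ref{lem:poisson}(a),
\[
\|g_+\alpha-g_-\beta\|\le\frac\pi{2T}+\|g\,(\alpha-\beta)\|\le\frac{\pi}{2T}+\sqrt{\frac{2\kappa\cosh2\pi T}{\pi T}}\le\frac{2\pi^2}{L}+\sqrt{\frac{8e^{-L/2}}{L}}\le\frac{23}L .
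\]
The last step uses $Le^{-L/2}<1$. This proves (\ref{eq:overlap}).
\end{proof}

\begin{lemma}\label{lem:bath}
There are states $\omega_0$ on $A_0$ and $\omega_0'$ on $A_0'$, with $|CA_0|=|BA_0'|$, and a doubly stochastic map $\Phi:CA_0\to BA'_0$ such that
\[
\ip{(\rho'\otimes\omega'_0)^{1/2}}{\Phi((\rho\otimes\omega_0)^{1/2})}\ge1-\frac{300}{L^2}.
\]
\end{lemma}

\begin{proof}
Fix a positive integer $q$ and let $\lambda=1+1/q$. For $k\in\mathbb Z$, put
\[
\cF_k=\lambda^{-1}\int_{k\ln\lambda}^{(k+1)\ln\lambda}\cI_\nu\,d\nu .
\]
On this interval $\lambda^{-k-1}\le e^{-\nu}\le\lambda^{-k}$. Lemma \ref{lem:instrument} therefore gives
\begin{equation}\label{eq:disc}
\begin{gathered}
\sum_k\cF_k^\dagger(\one)\le\one,\qquad\sum_k\lambda^{-k}\cF_k(\one)\le\one,\\
\sum_k\lambda^{-k/2}\ip{\rho'^{1/2}}{\cF_k(\rho^{1/2})}\ge\frac1\lambda\Big(1-\frac{265}{L^2}\Big).
\end{gathered}
\end{equation}
The series of maps $\sum_k\lambda^{-k/2}\cF_k$ converges absolutely, because $2\lambda^{-k/2}\le1+\lambda^{-k}$.

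The bath $F$ is a direct sum of $m$ levels, with integer dimensions $d_j=q^m\lambda^j$ and projectors $P_j$ for $1\le j\le m$. Its state is $\theta=\frac1m\sum_jP_j/d_j$. Define a completely positive map from $CF$ to $BF$ by
\[
\Phi_0(Z)=\sum_{i,j=1}^m\cF_{j-i}\big(\Tr_F\,P_iZP_i\big)\otimes P_j/d_j .
\]
Since $d_i/d_j=\lambda^{-(j-i)}$, the first line of (\ref{eq:disc}) yields $\Phi_0^\dagger(\one)\le\one$ and $\Phi_0(\one)\le\one$. Using $\Tr P_j\theta^{1/2}=\sqrt{d_j/m}$, we find
\[
\ip{(\rho'\otimes\theta)^{1/2}}{\Phi_0((\rho\otimes\theta)^{1/2})}
=\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)\lambda^{-k/2}\ip{\rho'^{1/2}}{\cF_k(\rho^{1/2})}.
\]
Choose $q$, and then $m$, so large that this is at least $1-300/L^2$. The maps converge in $2\to2$ norm, so the choice is independent of $Y$ and $\rho$.

Now restore the full registers $C$ and $B$. Let $A_0$ consist of $F$ and a copy of $B$, and let $A_0'$ consist of $F$ and a copy of $C$. Let $\omega_0$ and $\omega_0'$ be $\theta$ tensored with pure states of these copies. The old input and output spaces embed accordingly in $CA_0$ and $BA'_0$, and we extend $\Phi_0$ by zero. The positive operators $a=\one-\Phi_0^\dagger(\one)$ and $b=\one-\Phi_0(\one)$ now have equal traces. Put
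\[
\Phi(Z)=\Phi_0(Z)+\Tr(aZ)\,b/\Tr\, a,
\]
omitting the second term if $a=0$. This map is doubly stochastic. The added term is completely positive, so it cannot decrease the overlap.
\end{proof}

\subsection{From doubly stochastic maps to unitaries}

The next lemma takes the place of the Birkhoff-von Neumann theorem. For odd $p\ge1$, let
\[
w_p=\frac4{\pi^2}\Big(\frac1p+\frac1{p+2}\Big)^2\le\frac{16}{\pi^2p^2}.
\]

\begin{lemma}\label{lem:birkhoff}
The weights $w_p$ sum to one. For each doubly stochastic map $\Phi$ on $d\times d$ matrices, there are unitaries $U_N$ on $\mathbb C^d\otimes\mathbb C^N$ such that, for all $Z$,
\[
\lim_{N\to\infty}\Tr_{\mathbb C^N}\,U_N\Big(Z\otimes\frac{\one}{N}\Big)U_N^\dagger=\sum_{k\ge0}w_{2k+1}\,\Phi(\Phi^\dagger\Phi)^k(Z).
\]
\end{lemma}

\begin{proof}
Let $k_j$ be Kraus operators of $\Phi$. On $\mathbb C^d\oplus\mathbb C^d$, define
\[
a_j=\begin{pmatrix}0&k_j^\dagger\\k_j&0\end{pmatrix},\qquad\Theta(Z)=\sum_ja_jZa_j .
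\]
Then $\sum_ja_j^2=\one$ and $\Theta(Z_1\oplus Z_2)=\Phi^\dagger(Z_2)\oplus\Phi(Z_1)$. Let $u_0=1$, $u_1=y$ and $u_{p+1}=yu_p-u_{p-1}$. These Chebyshev polynomials form an orthonormal basis for the semicircle law on $[-2,2]$.

In the notation of Fact \ref{f:free}, put $l=\sum_ja_j\otimes l_j$, and let $\iota$ be the embedding $v\mapsto v\otimes\Omega$. We have $l^\dagger l=\one$ and $l^\dagger\iota=0$, so induction gives $u_p(l+l^\dagger)\iota=l^p\iota$. Also, $l^\dagger(Z\otimes\one)l=\Theta(Z)\otimes\one$. Hence the matrices $S_N=\sum_ja_j\otimes s_j^{(N)}$ satisfy
\begin{equation}\label{eq:cheb}
\lim_{N\to\infty}\tr_N\big[u_p(S_N)\,Z\,u_{p'}(S_N)\big]=\iota^\dagger l^{\dagger p}Z\,l^{p'}\iota=\delta_{pp'}\,\Theta^p(Z),
\end{equation}
where $\tr_N$ is the normalized partial trace over $\mathbb C^N$. The case $Z=\one$, $p'=0$ shows that the spectral distribution of $S_N$ tends to the semicircle law in moments.

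Write $\sum_jk_j\otimes s_j^{(N)}$ in polar form with a unitary factor $U_N$, and put
\[
\Sigma_N=\begin{pmatrix}0&U_N^\dagger\\U_N&0\end{pmatrix}.
\]
Then $\Sigma_NS_N=|S_N|$, so $\Sigma_N$ equals $\mathrm{sign}(S_N)$ off the kernel of $S_N$. The semicircle law has no atom at zero. Therefore, for each polynomial $f$, the normalized $2$-norm of $\Sigma_N-f(S_N)$ tends to the $L^2$ norm of $\mathrm{sign}-f$ under that law. The Chebyshev coefficients of the sign function are
\[
\frac2\pi\int_0^\pi\mathrm{sign}(\cos\vartheta)\sin((p+1)\vartheta)\sin\vartheta\,d\vartheta
=\begin{cases}\pm\sqrt{w_p}&p\text{ odd},\\0&p\text{ even}.\end{cases}
\]
In particular, $\sum_pw_p=1$. Take for $f$ the partial sums of this expansion. Then (\ref{eq:cheb}) and the Cauchy-Schwarz inequality give
\[
\tr_N[\Sigma_NZ\Sigma_N]\longrightarrow\sum_{p\text{ odd}}w_p\Theta^p(Z).
\]
The lemma is the case where $Z$ is supported on the first summand.
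\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Put $\eta=300/L^2$. If $\eta>1$, then $35\mu(\kappa)\ge1$ and there is nothing to prove. Otherwise, take $\Phi$ from Lemma \ref{lem:bath} and $\Theta$, $U_N$ from Lemma \ref{lem:birkhoff}. The unit vector
\[
Z=\tfrac1{\sqrt2}\big((\rho\otimes\omega_0)^{1/2}\oplus(\rho'\otimes\omega'_0)^{1/2}\big)
\]
satisfies $\ip{Z}{\Theta(Z)}\ge1-\eta$. The map $\Theta$ is self-adjoint, and it is a contraction in $2$-norm by (\ref{eq:petz}). For odd $p$, we have $1-y^p\le p(1-y)$ on $[-1,1]$. Moreover, $\ip Z{\Theta^p(Z)}\ge0$ by complete positivity. Thus
\begin{align*}
1-\sum_{p\text{ odd}}w_p\ip Z{\Theta^p(Z)}
&\le\frac{16}{\pi^2}\sum_{p\text{ odd}}\frac{\min\{p\eta,1\}}{p^2}\\
&\le\frac{16}{\pi^2}\Big(\eta\big(1+\tfrac12\ln\tfrac1\eta\big)+\tfrac32\eta\Big)
<\eta\big(5+\ln\tfrac1\eta\big)\le\frac{600\ln L}{L^2}.
\end{align*}
Let $\omega=\omega_0\otimes\one/N$ and $\omega'=\omega_0'\otimes\one/N$. By Lemma \ref{lem:birkhoff}, the sum on the left is the limit of
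\[
\Tr\big[(\rho'\otimes\omega')^{1/2}\,U_N(\rho\otimes\omega)^{1/2}U_N^\dagger\big],
\]
uniformly in $Y$ and $\rho$. For large $N$, Fact \ref{f:dist} bounds the purified distance by $\sqrt{1200\ln L}/L\le35\mu(\kappa)$.
\end{proof}

\section{Bounds on the rate of blind compression}

We first state the task formally. In this section $\rho=\rho_{XC}$ is an ensemble. We may assume that $\sigma=\rho_C$ is positive definite, since Bob can map any output into the support of $\sigma$ without increasing the error.

\begin{definition}[Blind compression with local error]
In an entanglement-assisted protocol, Alice and Bob share a state on $E_AE_B$ that is independent of the source. Alice applies a channel from $C_1\cdots C_nE_A$ to a classical register $M$. Bob applies a channel from $ME_B$ to $C'_1\cdots C'_n$. In an unassisted protocol, $E_A$ and $E_B$ are trivial and $M$ is quantum. The rate is $\frac1n\ln|M|$. The local error is the largest trace distance between a marginal on $X_iC_i'$ and $\rho$. The quantities $R(\eps)$ and $Q(\eps)$ are the infima of the respective rates over all $n$ and all protocols with local error at most $\eps$.
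\end{definition}

\subsection{Codes from a nearby ensemble}

The entropy of the encoded state is not continuous uniformly in the dimension. We therefore correct the average state before encoding, using a device of Datta and Renner \cite{DR}. The last assertion of the lemma is needed only in Section \ref{sec:example}.

\begin{lemma}\label{lem:upper}
Let $\tilde\rho_{XCA}$ be an ensemble with $\Pd(\tilde\rho,\rho\otimes\omega)\le\delta\le1$. Then $\rho$ has a code with entropy $K(\tilde\rho)$ and error at most $\sqrt{2\delta}+2\delta$. For every real $t$, the error of the same code on $\sigma^{it}\rho\sigma^{-it}$ is at most $\sqrt{2\delta}+8(1+|t|)\delta$.
\end{lemma}

\begin{proof}
Let $\sigma_0=\sigma\otimes\omega$ and $\sigma_1=\tilde\rho_{CA}$, and let $\Xi$ be the positive part of $\sigma_0-\sigma_1$. Then $\sigma_0\le\sigma_1+\Xi$ and $\Tr\,\Xi\le\delta$. The contraction $G=\sigma_1^{1/2}(\sigma_1+\Xi)^{-1/2}$ satisfies $G\sigma_0G^\dagger\le\sigma_1$. Since $\one-\frac12(G+G^\dagger)\ge0$,
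\[
1-\re\Tr\, G\sigma_0\le1+\Tr\,\Xi-\Tr\,\sigma_1^{1/2}(\sigma_1+\Xi)^{1/2}\le\delta .
\]
Complete $Z\mapsto GZG^\dagger$ to a channel $\cN$ by preparing, on failure, a state proportional to $\sigma_1-G\sigma_0G^\dagger$ (any state if this is zero). Then $\cN(\sigma_0)=\sigma_1$. The channel $\cN$ preserves a purification of $\sigma_0$ with fidelity at least $1-\delta$. Hence it moves any extension of $\sigma_0$ by at most $\sqrt{2\delta}$ in trace distance.

Alice attaches $\omega$, applies $\cN$, and discards the states $\tau_k$ in an optimal decomposition (\ref{eq:KI}) of $\tilde\rho$. Bob prepares them again and discards $A$. The entropy of this code is $K(\tilde\rho)$. Discarding and preparing the $\tau_k$ leaves $\sigma_1^{it}\tilde\rho\,\sigma_1^{-it}$ unchanged, where we set $0^{it}=1$. By the triangle inequality, the error on $\sigma^{it}\rho\sigma^{-it}$ is at most
\begin{equation}\label{eq:errt}
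\sqrt{2\delta}+2\Delta\big(\sigma_0^{it}(\rho\otimes\omega)\sigma_0^{-it},\ \sigma_1^{it}\tilde\rho\,\sigma_1^{-it}\big)
\le\sqrt{2\delta}+2\delta+2\|(\sigma_1^{it}-\sigma_0^{it})\sigma_0^{1/2}\|_2 .
\end{equation}
The last term compares the two unitaries on a purification of $\sigma_0$, and it vanishes at $t=0$. For $a,b\ge0$,
\[
|a^{it}-b^{it}|\sqrt b\le|\sqrt a-\sqrt b|+|a^{1/2+it}-b^{1/2+it}|\le2(1+|t|)\,|\sqrt a-\sqrt b| .
\]
Expanding in eigenbases of $\sigma_1$ and $\sigma_0$, we see that the norm in (\ref{eq:errt}) is at most $2(1+|t|)\|\sigma_1^{1/2}-\sigma_0^{1/2}\|_2$. By Fact \ref{f:dist}, this is at most $2\sqrt2(1+|t|)\delta$. The lemma follows.
\end{proof}

\subsection{Removing the entanglement}\label{sec:remove}

Identify operators on $C$ with vectors of $C\bar C$, so that $a\otimes\bar b$ acts as $Z\mapsto aZb^\dagger$. An operator on $C\bar C$ is then the same thing as a linear map on operators on $C$. For a channel $\Lambda$ with input $C$, let $J_\Lambda$ be the result of applying $\Lambda$ to the purification $\ket{\sigma^{1/2}}$. For Hermitian $a$ and $b$,
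\begin{equation}\label{eq:choi}
\Tr\,J_\Lambda(a\otimes\bar b)=\Tr\big[a\,\Lambda(\sigma^{1/2}b\,\sigma^{1/2})\big].
\end{equation}
We write $\mi(J)$ for the mutual information of a bipartite state $J$.

\begin{theorem}\label{thm:remove}
Let $\kappa,r>0$ and $0<\gamma\le1$. Suppose a channel $\Lambda_0$ with input $C$ has loss at most $\kappa$ on $\rho$, and $\mi(J_{\Lambda_0})\le r$. Then $\rho$ has a code with entropy at most $(1+\gamma)r$ and error at most $\sqrt{6\kappa/\gamma}$.
\end{theorem}

\begin{proof}
{\bf The energy.} Define the Hermitian operators
\[
G_x=\sigma^{-1/4}\sqrt{p(x)\rho^x}\,\sigma^{-1/4},\qquad W=\sum_xG_x\otimes\bar G_x .
\]
As a map, $W$ is completely positive and self-adjoint, and it fixes $\sigma^{1/2}$. As in (\ref{eq:petz}), this gives $-\one\le W\le\one$. If $\Lambda(\sigma)=\sigma$, then (\ref{eq:choi}) gives
\begin{equation}\label{eq:energy}
\Tr\,J_\Lambda W=\ip{\rho^{1/2}}{\Lambda_\sigma(\rho^{1/2})}.
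\end{equation}
Let $\cR$ be the Petz map of $\Lambda_0$, and let $J_0=J_{\cR\circ\Lambda_0}$. This state has marginals $\sigma$ and $\bar\sigma$, and $\mi(J_0)\le r$. Lemma \ref{lem:poisson} with $\tau=\Lambda_0(\rho)$ gives $\|(\Lambda_0)_\sigma(\rho^{1/2})\|_2\ge1-2\kappa/\pi$. By (\ref{eq:petz}) and (\ref{eq:energy}),
\[
\Tr\,J_0(\one-W)=1-\|(\Lambda_0)_\sigma(\rho^{1/2})\|_2^2\le\eta:=4\kappa/\pi .
\]

{\bf The Gibbs state.} Put $s=\gamma r/\eta$. For Hermitian $H$ on $C$, let
\begin{equation}\label{eq:gibbs}
J=\exp\big(s(W-\one)+H\otimes\one+\one\otimes\bar H\big).
\end{equation}
If $h_+$ and $h_-$ are the extreme eigenvalues of $H$, then
\[
\Tr J-2\Tr\,\sigma H\ge e^{2h_+-2s}-2h_++2\lambda_{\min}(\sigma)(h_+-h_-).
\]
So the left side attains a minimum over $H$, and we fix a minimizer. Stationarity gives $J_C+\overline{J_{\bar C}}=2\sigma$. The exponent in (\ref{eq:gibbs}) is invariant under the swap followed by complex conjugation, so $J_C=\overline{J_{\bar C}}$. Thus $J$ is a state with marginals $\sigma$ and $\bar\sigma$.

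Put $f=2\ent(\sigma)+2\Tr\,\sigma H$. Every state $J'$ with these marginals satisfies
\[
\mathrm D(J'\|J)=\mi(J')+s\,\Tr J'(\one-W)-f .
\]
Taking $J'=J_0$, and then $J'=J$, we obtain
\begin{equation}\label{eq:free}
f\le r+s\eta=(1+\gamma)r,\qquad\Tr J(\one-W)\le f/s\le2\eta/\gamma .
\end{equation}

{\bf The code.} By Claim \ref{clm:reflect} below, $\sqrt J=\sum_k\lambda_kE_k\otimes\bar E_k$, where the operators $E_k$ are orthonormal, $\lambda_k\ge0$, and $-\sum_k\lambda_k^2\ln\lambda_k^2\le f$. The vector
\[
\sum_k\lambda_k\ket{E_k}_{CC^*}\ket{\bar E_k}_{\bar C\bar C^*}
\]
purifies $J$, and hence also $\bar\sigma$. It is therefore obtained from $\ket{\sigma^{1/2}}_{C\bar C}$ by an isometry $C\to CC^*\bar C^*$. Let $\cE$ apply this isometry and keep $B=CC^*$, and let $\cD$ discard $C^*$. The entropy of this code is at most $f$. The channel $\Lambda=\cD\circ\cE$ satisfies $J_\Lambda=J$ and $\Lambda(\sigma)=\sigma$.

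Apply Lemma \ref{lem:poisson}(b) to $\Lambda$ with $\tau=\rho$. By (\ref{eq:energy}) and (\ref{eq:free}), some $t$ has $\re\ip{\beta_t^\rho}{\alpha_t}\ge1-2\eta/\gamma$. Then (\ref{eq:purif}) gives
\[
\F\big(\sigma^{-it}\Lambda(\sigma^{it}\rho\sigma^{-it})\sigma^{it},\,\rho\big)\ge1-2\eta/\gamma .
\]
Let Alice apply $\sigma^{it}$ before $\cE$, and let Bob apply $\sigma^{-it}$ after $\cD$. The entropy is unchanged, and the error is at most $\sqrt{4\eta/\gamma}\le\sqrt{6\kappa/\gamma}$.
\end{proof}

It remains to prove the claim. The \emph{Choi matrix} of a map $\Psi$ is $\sum_{a,b}\Psi(\ket a\bra b)\otimes\ket a\bra b$. It is a rearrangement of the entries of $\Psi$, so passing to Choi matrices preserves inner products.

\begin{claim}\label{clm:reflect}
Let $J$ be the state (\ref{eq:gibbs}), with marginals $\sigma$ and $\bar\sigma$. As a map, $\sqrt J$ is completely positive. Its Choi matrix $\zeta$ satisfies $\Tr\,\zeta^2=1$ and
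\[
\ent(\zeta^2)\le2\ent(\sigma)+2\Tr\,\sigma H .
\]
The eigenvalues and eigenvectors of $\zeta$ give the $\lambda_k$ and $E_k$ used above.
\end{claim}

\begin{proof}
Work in an eigenbasis of $\sigma$, with eigenvalues $\sigma_a$. Define an entire matrix function by
\[
H(z)_{ab}=H_{ab}\Big(1+\big(e^{\nu(z-1)}-1\big)\coth\nu\Big),\qquad\nu=\tfrac14\ln\frac{\sigma_a}{\sigma_b},
\]
where the factor is read as $z$ if $\nu=0$. Exchanging $a$ and $b$ changes the sign of $\nu$. With this in mind, substitution shows the following.
\begin{enumerate}
\item[(i)] $H(1)=H$, and $H'(1)$ is Hermitian with the same diagonal as $H$.
\item[(ii)] If $\re z=1$, then $H(z)+H(z)^\dagger=2H$.
\item[(iii)] If $\re z=0$, then $\sigma^{1/2}H(z)+H(z)^\dagger\sigma^{1/2}=0$. Indeed, for $\nu\ne0$ the $(a,b)$ entry is $H_{ab}(\sigma_a\sigma_b)^{1/4}(2\cosh\nu-2\coth\nu\sinh\nu)$, and for $\nu=0$ it is a multiple of $z+\bar z$.
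\item[(iv)] $H(z)+H(z)^\dagger$ is bounded on the strip $0\le\re z\le1$.
\end{enumerate}
For complex $z$ and $z'$, define the maps
\begin{align*}
\cG_{z,z'}(Z)&=\frac s2\Big(\sum_xG_xZG_x-Z\Big)+\frac12\big(H(z)Z+ZH(z')^\dagger\big),\\
\cM_{z,z'}(Z)&=\sigma^{(1-z)/4}\,Z\,\big(\sigma^{(1-z')/4}\big)^\dagger,\qquad
\Psi_{z,z'}=\cM_{z,z'}\,e^{\cG_{z,z'}}\cM_{z,z'} .
\end{align*}
Let $\zeta_{z,z'}$ be the Choi matrix of $\Psi_{z,z'}$. Then $\Psi_{1,1}=\sqrt J$ and $\zeta_{1,1}=\zeta$.

Repeat this construction on $C\oplus C$, with the operators $G_x\oplus G_x$, $H(z)\oplus H(z')$ and $\sigma^{(1-z)/4}\oplus\sigma^{(1-z')/4}$ on the left and their adjoints on the right. By the Lie-Trotter formula, the resulting map is completely positive. It acts on the four blocks by $\Psi_{z,z}$, $\Psi_{z,z'}$, $\Psi_{z',z}$ and $\Psi_{z',z'}$. Apply it to the positive operator whose four blocks all equal $\sum_{a,b}\ket a\bra b\otimes\ket a\bra b$. With Fact \ref{f:matrix}(a), we get
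\begin{equation}\label{eq:block}
\begin{pmatrix}\zeta_{z,z}&\zeta_{z,z'}\\\zeta_{z',z}&\zeta_{z',z'}\end{pmatrix}\ge0,
\qquad\|\zeta_{z,\bar z}\|_p^2\le\|\zeta_{z,z}\|_p\,\|\zeta_{\bar z,\bar z}\|_p .
\end{equation}
In particular, $\zeta\ge0$. Also, $\Tr\,\zeta^2=\Tr J=1$.

If $\re z=0$, then (iii) gives $\cG_{z,z}^\dagger(\sigma^{1/2})=0$. Hence
\[
\|\zeta_{z,z}\|_1=\Tr\,\Psi_{z,z}(\one)=\Tr\big[\sigma^{1/2}e^{\cG_{z,z}}(\sigma^{1/2})\big]=1 .
\]
If $\re z=1$, then $\cM_{z,z}$ is unitary, and (ii) gives $\cG_{z,z}+\cG_{z,z}^\dagger=\ln J$. By Fact \ref{f:matrix}(b),
\[
\|\zeta_{z,z}\|_2^2=\|e^{\cG_{z,z}}\|_2^2\le\Tr J=1 .
\]

Now consider $\varphi(z)=\Tr[\zeta^z\zeta_{z,\bar z}]$, with powers of $\zeta$ taken on its support. This function is entire. It is bounded on the strip by (iv) and Fact \ref{f:matrix}(b). By (\ref{eq:block}) and H\"older's inequality, $|\varphi|\le1$ on both boundary lines, and hence on the whole strip. Since $\varphi(1)=1$, we conclude that $\re\varphi'(1)\ge0$.

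Let a dot denote the derivative at $z=1$ of a map with indices $(z,\bar z)$. Cyclicity of the trace gives
\begin{align*}
\varphi'(1)&=\Tr\,\zeta^2\ln\zeta+\Tr\big[\sqrt J\,\dot\Psi\big]
=-\tfrac12\ent(\zeta^2)+\Tr J\dot\cG+2\,\Tr J\dot\cM\\
&=-\tfrac12\ent(\zeta^2)+\Tr\,\sigma H+\ent(\sigma).
\end{align*}
The last step uses (i) and the marginals of $J$. The claim follows.
\end{proof}

\subsection{Final bounds}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
For $\delta=\eps^2/8$, the codes of Lemma \ref{lem:upper} have error less than $\eps$. Fact \ref{f:schum} gives $Q(\eps)\le K^\delta(\rho)$, and teleportation gives $R(\eps)\le2Q(\eps)$.

Suppose the states commute. Measuring the input and output of such a code in the common eigenbasis does not increase its error. By Holevo's bound, the mutual information of the resulting classical channel on the input $\sigma$ is at most the entropy of the code. With shared randomness, this channel can be simulated on independent inputs at any rate above its mutual information \cite{WinterRS}. Thus $R(\eps)\le K^\delta(\rho)$.

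For the remaining inequalities, let $r>R(\eps)$. Take an entanglement-assisted protocol with rate at most $r$ and local error at most $\eps$, and run it on $\ket{\sigma^{1/2}}^{\otimes n}$. The usual single-letter argument gives
\[
nr\ge\mi(\bar C^n:M|E_B)\overset{(a)}=\mi(\bar C^n:ME_B)\ge\mi(\bar C^n:C'^n)\overset{(b)}\ge\sum_i\mi(\bar C_i:C_i').
\]
Step $(a)$ holds because $E_B$ is independent of $\bar C^n$, and step $(b)$ because the $\bar C_i$ are independent. Choose $i$ with $\mi(\bar C_i:C_i')\le r$. Let $\Lambda_0$ be the channel from $C_i$ to $C_i'$ obtained by feeding $\sigma$ into all other inputs. Then $\mi(J_{\Lambda_0})\le r$ and $\Delta(\Lambda_0(\rho),\rho)\le\eps$.

The following estimates hold once $\eps$ is below an absolute constant. By Fact \ref{f:afw}, the loss of $\Lambda_0$ is at most $3\eps^{9/10}$. Theorem \ref{thm:remove} with $\gamma=\eps^{1/3}$ gives a code $(\cE,\cD)$ with entropy at most $(1+\eps^{1/3})r$ and error at most $\sqrt{18}\,\eps^{17/60}<\eps^{1/4}$. By Fact \ref{f:schum},
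\[
Q(\eps^{1/4})\le(1+\eps^{1/3})\,r .
\]
By Fact \ref{f:afw} again, the loss of $\cE$ is at most $2\eps^{3/20}+h(\eps^{1/4})\le\eps^{1/10}$. Theorem \ref{thm:structure} then provides an ensemble
\[
\tilde\rho=U^\dagger\big(\cE(\rho)\otimes\omega'\big)U,\qquad\Pd(\tilde\rho,\rho\otimes\omega)\le35\mu(\eps^{1/10})\le350\mu(\eps).
\]
This ensemble has the form (\ref{eq:KI}) with a single summand, so
\[
K(\tilde\rho)\le\ent(\cE(\sigma))\le(1+\eps^{1/3})\,r .
\]
Letting $r$ decrease to $R(\eps)$ proves (\ref{eq:noent}) and the first inequality in (\ref{eq:main}).
\end{proof}

\section{An ensemble that requires the logarithm}\label{sec:example}

This section establishes Theorem \ref{thm:example}. We describe the ensemble, construct a small code for it, and then bound its smoothed entropy from below.

\subsection{Free fermions and the ensemble}

On $N$ qubits with Pauli matrices $\mathsf X_k,\mathsf Y_k,\mathsf Z_k$, let
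\[
c_{2k-1}=\mathsf Z_1\cdots\mathsf Z_{k-1}\mathsf X_k,\qquad c_{2k}=\mathsf Z_1\cdots\mathsf Z_{k-1}\mathsf Y_k .
\]
For $v\in\mathbb R^{2N}$, put $c(v)=\sum_jv_jc_j$. Then $c(v)c(v')+c(v')c(v)=2\ip v{v'}$. Define
\[
\sigma=\bigotimes_{k=1}^N\frac{\one+z_k\mathsf Z}{2},\qquad z_k=\tanh\frac{e_k}2,\qquad e_k=\frac{2k-1}{2N}.
\]
This is a fermionic Gaussian state. Its covariance is the real antisymmetric matrix $\Gamma$ given by $\Tr\,\sigma c(v)c(v')=\ip v{v'}+i\ip v{\Gamma v'}$. The singular values of $\Gamma$ are the $z_k$, so $\|\Gamma\|<\frac12$.

\begin{fact}[Restrictions of Gaussian states, see \cite{Bravyi}]\label{f:gauss}
Let $\cV\subseteq\mathbb R^{2N}$ be a subspace of dimension $2q$. The operators $c(v)$ with $v\in\cV$ generate the algebra of a $q$-qubit subsystem. The marginal $\sigma_\cV$ on this subsystem is Gaussian, and its covariance is the compression $\Gamma_\cV$ of $\Gamma$ to $\cV$. In a suitable orthonormal basis of $\cV$, it has the product form above, with the singular values of $\Gamma_\cV$ in place of the $z_k$.
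\end{fact}

The product form shows that, for $v\in\cV$,
\begin{equation}\label{eq:gauss}
\sigma_\cV\le\Big(\frac32\Big)^q\frac{\one}{2^q},\qquad
\big\|\sigma_\cV^{1/4}c(v)\sigma_\cV^{1/4}\big\|_2^2=\ip v{(\one+\Gamma_\cV^2)^{1/2}v}.
\end{equation}
For the identity, each Majorana operator of mode $k$ contributes $\sqrt{1-z_k^2}$ and the cross terms vanish.

\medskip\noindent{\bf The ensemble.} Let $v_0=N^{-1/2}(1,0,1,0,\dots,1,0)$. Our two equiprobable states are
\[
\rho^\pm=\sigma^{1/2}\big(\one\pm c(v_0)\big)\sigma^{1/2}.
\]
Their average is $\sigma$.

\subsection{A code with logarithmic memory}

Let $1\le q\le N$, and let $\cV$ be a $2q$-dimensional space containing $v_0,\Gamma v_0,\dots,\Gamma^{2q-1}v_0$. The encoder $\cE$ keeps the corresponding $q$ qubits, and the decoder is its Petz map $\cR$. Put
\[
Z=\sigma^{1/4}c(v_0)\sigma^{1/4},\qquad Z'=\sigma_\cV^{1/4}c(v_0)\sigma_\cV^{1/4},
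\]
so that $\cE_\sigma^\dagger(Z')=Z$. Write $\sqrt{1-y}=1-\sum_{j\ge1}b_jy^j$, where $b_j\ge0$ and $\sum_jb_j=1$. We have $\Gamma_\cV^jv_0=\Gamma^jv_0$ for $j<2q$. Hence (\ref{eq:gauss}) gives
\[
\|Z'\|_2^2-\|Z\|_2^2=\sum_{j\ge2q}b_j\big(\|\Gamma^jv_0\|^2-\|\Gamma_\cV^jv_0\|^2\big)\le16^{-q}.
\]
Since $\cE_\sigma$ is a contraction and $\ip{Z'}{\cE_\sigma(Z)}=\|Z\|_2^2$,
\[
\|\cE_\sigma^\dagger\cE_\sigma(Z)-Z\|_2^2\le\|\cE_\sigma(Z)-Z'\|_2^2\le\|Z'\|_2^2-\|Z\|_2^2\le16^{-q}.
\]
By (\ref{eq:petz}),
\[
\cR\circ\cE(\rho^\pm)-\rho^\pm=\pm\,\sigma^{1/4}\big(\cE_\sigma^\dagger\cE_\sigma(Z)-Z\big)\sigma^{1/4}.
\]
H\"older's inequality now bounds the error of the code by $\frac12\,4^{-q}$. Take $q=\lceil\log_4(1/\eps)\rceil$, or send all $N$ qubits if $N$ is smaller. This gives $Q(\eps)\le\frac12\ln\frac1\eps+1$.

\subsection{Lower bound on the smoothed entropy}

Conjugation by $\sigma^{it}$ rotates the plane of $c_{2k-1},c_{2k}$ by the angle $e_kt$. Thus $\sigma^{it}c(v_0)\sigma^{-it}=c(v_t)$, where
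\[
\ip{v_{t'}}{v_{t'+t}}=\frac1N\sum_k\cos(e_kt)=\frac{\sin t}{2N\sin(t/2N)} .
\]
The vectors $v_{\pi j}$ with $0\le j<2N$ are therefore orthonormal. Write $\gamma_j=c(v_{\pi j})$.

Let $\frac1N\le\delta\le10^{-4}$, and let $m$ be the largest even integer with $m\le1/(2000\delta)$. Then $1/(4000\delta)\le m\le N$. Take any $\tilde\rho$ allowed in (\ref{eq:smooth}), and let $\Lambda$ be the composite channel of the code in Lemma \ref{lem:upper}. For $0\le j<m$, its error on the ensemble $\sigma^{1/2}(\one\pm\gamma_j)\sigma^{1/2}$ is at most $\sqrt{2\delta}+8\pi m\delta<0.03$. In this ensemble, the correlation between the sign and the observable $\gamma_j$ is at least $\sqrt3/2$, by (\ref{eq:gauss}). Hence (\ref{eq:choi}) gives
\[
\Tr\,J_\Lambda(\gamma_j\otimes\bar\gamma_j)=\Tr\big[\gamma_j\Lambda(\sigma^{1/2}\gamma_j\sigma^{1/2})\big]\ge\tfrac{\sqrt3}2-0.06>0.8 .
\]

Let $O=\sum_{j<m}\gamma_j\otimes\bar\gamma_j$. Its terms commute and square to one, so
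\[
e^O=\prod_{j<m}\big(\cosh1+\sinh1\;\gamma_j\otimes\bar\gamma_j\big).
\]
Take the expectation of $e^O$ in the state $\Lambda(\sigma)$ on the first register. The result is a positive element of the algebra generated by $\bar\gamma_0,\dots,\bar\gamma_{m-1}$. Its normalized trace is $(\cosh1)^m$, because nonempty products of distinct $\bar\gamma_j$ are traceless. The first part of (\ref{eq:gauss}) yields
\[
\Tr\big[(\Lambda(\sigma)\otimes\bar\sigma)\,e^O\big]\le(3/2)^{m/2}(\cosh1)^m .
\]
If $B$ is the memory of the code, we conclude that
\[
2K(\tilde\rho)=2\ent(B)\ge\mi(B:\bar C)\overset{(a)}\ge\mi(J_\Lambda)\overset{(b)}\ge m\big(0.8-\tfrac12\ln\tfrac32-\ln\cosh1\big)\ge0.16\,m .
\]
Step $(a)$ is data processing, and step $(b)$ is Fact \ref{f:matrix}(c). Thus $K^\delta(\rho)\ge0.08\,m\ge2\cdot10^{-5}/\delta$.

It remains to prove the last sentence of Theorem \ref{thm:example}. Suppose the first inequality in (\ref{eq:main}) holds for all two-state ensembles with a radius $\delta\in(0,10^{-4}]$. Taking $N\ge1/\delta$ gives
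\[
2\cdot10^{-5}/\delta\le2R(\eps)\le2\ln(1/\eps)+4,
\]
so $\delta=\Omega(1/\ln(1/\eps))$.

Next, let $\kappa$ be small and $q=\lceil\ln(1/\kappa)\rceil$. By Fact \ref{f:afw}, the $q$-qubit encoder above has loss $O(q4^{-q})$, which is at most $\kappa$. Suppose the conclusion of Theorem \ref{thm:structure} holds with a distance $\delta\in(0,10^{-4}]$. Then $K^\delta(\rho)\le q\ln2$ for every $N\ge q$. Taking $N$ large gives $\delta=\Omega(1/\ln(1/\kappa))$. \hfill$\square$

\begin{thebibliography}{99}\small

\bibitem{KI1} M. Koashi and N. Imoto, ``Compressibility of quantum mixed-state signals,'' \emph{Phys. Rev. Lett.} 87, 017902, 2001.

\bibitem{KI2} M. Koashi and N. Imoto, ``Operations that do not disturb partially known quantum states,'' \emph{Phys. Rev. A} 66, 022318, 2002.

\bibitem{KI3} M. Koashi and N. Imoto, ``Teleportation cost and hybrid compression of quantum signals,'' arXiv:quant-ph/0104001, 2001.

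\bibitem{KW} Z. Baghali Khanian and A. Winter, ``General mixed-state quantum data compression with and without entanglement assistance,'' \emph{IEEE Trans. Inf. Theory} 68, 2022.

\bibitem{ALT} A. Anshu, D. Leung, and D. Touchette, ``Incompressibility of classical distributions,'' arXiv:1911.09126, 2019.

\bibitem{Kuroiwa} K. Kuroiwa, ``Exponential strong converse for blind quantum data compression,'' arXiv:2609.38328, 2026.

\bibitem{KKL} Z. Baghali Khanian, K. Kuroiwa, and D. Leung, ``Rate-distortion theory for mixed states,'' arXiv:2208.11698, 2022.

\bibitem{WCDHW} L. H. Wolff, M. Christandl, B. Durhuus, C. Hirche, and A. Winter, ``Incompressible quantum information,'' arXiv:2611.28361, 2026.

\bibitem{SZ} W. Song and X.-L. Zong, ``Quantum incompressibility with a binary classical reference,'' arXiv:2612.03046, 2026.

\bibitem{KL} K. Kuroiwa and D. Leung, ``Rate reduction of blind quantum data compression with local approximations based on unstable structure of quantum states,'' \emph{Phys. Rev. A} 107, 052421, 2023.

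\bibitem{Petz} D. Petz, ``Sufficiency of channels over von Neumann algebras,'' \emph{Quart. J. Math.} 39, 97--108, 1988.

\bibitem{HJPW} P. Hayden, R. Jozsa, D. Petz, and A. Winter, ``Structure of states which satisfy strong subadditivity of quantum entropy with equality,'' \emph{Commun. Math. Phys.} 246, 359--374, 2004.

\bibitem{FR} O. Fawzi and R. Renner, ``Quantum conditional mutual information and approximate Markov chains,'' \emph{Commun. Math. Phys.} 340, 575--611, 2015.

\bibitem{JRSWW} M. Junge, R. Renner, D. Sutter, M. M. Wilde, and A. Winter, ``Universal recovery maps and approximate sufficiency of quantum relative entropy,'' \emph{Ann. Henri Poincar\'e} 19, 2955--2978, 2018.

\bibitem{CSW} M. Christandl, N. Schuch, and A. Winter, ``Entanglement of the antisymmetric state,'' \emph{Commun. Math. Phys.} 311, 397--422, 2012.

\bibitem{SBD} R. Salzmann, B. Bergh, and N. Datta, ``Robustness of fixed points of quantum channels and application to approximate quantum Markov chains,'' arXiv:2405.01532, 2024.

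\bibitem{HO} M. Horodecki and J. Oppenheim, ``Fundamental limitations for quantum and nanoscale thermodynamics,'' \emph{Nat. Commun.} 4, 2059, 2013.

\bibitem{HM} U. Haagerup and M. Musat, ``Factorization and dilation problems for completely positive maps on von Neumann algebras,'' \emph{Commun. Math. Phys.} 303, 555--594, 2011.

\bibitem{DF} S. Dutta and T. Faulkner, ``A canonical purification for the entanglement wedge cross-section,'' \emph{J. High Energy Phys.} 03, 178, 2021.

\bibitem{Connes} A. Connes, ``Classification of injective factors,'' \emph{Ann. of Math.} 104, 73--115, 1976.

\bibitem{H85} U. Haagerup, ``A new proof of the equivalence of injectivity and hyperfiniteness for factors on a separable Hilbert space,'' \emph{J. Funct. Anal.} 62, 160--201, 1985.

\bibitem{H87} U. Haagerup, ``Connes' bicentralizer problem and uniqueness of the injective factor of type III$_1$,'' \emph{Acta Math.} 158, 95--148, 1987.

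\bibitem{Yang} T.-H. Yang, ``Quantum data processing equality,'' arXiv:2609.33815, 2026.

\bibitem{ABS} S. Arora, B. Barak, and D. Steurer, ``Subexponential algorithms for unique games and related problems,'' \emph{J. ACM} 62, 42, 2015.

\bibitem{ANSV} K. Audenaert, M. Nussbaum, A. Szko{\l}a, and F. Verstraete, ``Asymptotic error rates in quantum hypothesis testing,'' \emph{Commun. Math. Phys.} 279, 251--283, 2008.

\bibitem{WinterAFW} A. Winter, ``Tight uniform continuity bounds for quantum entropies,'' \emph{Commun. Math. Phys.} 347, 291--313, 2016.

\bibitem{Schumacher} B. Schumacher, ``Quantum coding,'' \emph{Phys. Rev. A} 51, 2738--2747, 1995.

\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{Voiculescu} D. Voiculescu, ``Limit laws for random matrices and free products,'' \emph{Invent. Math.} 104, 201--220, 1991.

\bibitem{DR} N. Datta and R. Renner, ``Smooth entropies and the quantum information spectrum,'' \emph{IEEE Trans. Inf. Theory} 55, 2807--2815, 2009.

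\bibitem{WinterRS} A. Winter, ``Compression of sources of probability distributions and density operators,'' arXiv:quant-ph/0208131, 2002.

\bibitem{Bravyi} S. Bravyi, ``Lagrangian representation for fermionic linear optics,'' \emph{Quantum Inf. Comput.} 5, 216--238, 2005.

\end{thebibliography}

\end{document}
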